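\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\ED}{ED}

\begin{document}

\title{Change Points in Dynamic Networks:\\ A Short Proof of the MOSAIC Detection Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the minimax lower and upper bounds of Fan, Liu, Lv and Sun for detecting a change on $s$ of the $n$ nodes of a low-rank dynamic network with edge probabilities of order $\rho$. One rank-one prior replaces their three constructions and gives a stronger lower bound. The size and power of their theoretical MOSAIC test follow from the Cauchy--Schwarz inequality and one perturbation lemma, which we prove in full under weaker conditions and without eigenvector expansions. We also show that the eigenvector condition imposed for that test excludes changes with $s\ll n$. A scan test removes the condition and identifies the detection boundary as $\rho s\log(en/s)$ at every sparsity level.
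\end{abstract}

\textit{Running title}: A short proof of the MOSAIC boundary

\section{Introduction}\label{sec:intro}

Social, financial and biological networks are often recorded repeatedly on the same $n$ nodes. We model such data by independent symmetric adjacency matrices $X^{(1)},\ldots,X^{(T)}$ with zero diagonal, where $T\le n$. The entries of $X^{(t)}$ indexed by $\Omega=\{(i,j):1\le i<j\le n\}$ are independent Bernoulli variables, whose means are the corresponding entries of a symmetric matrix $\Theta^{(t)}$. The question is whether $\Theta^{(t)}$ stays constant or jumps at some unknown time.

\citet{wang2021} studied optimal localization of network change points, and \citet{enikeeva2021} studied minimax detection through the operator norm. For mean vectors, \citet{liu2021} determined how the sparsity of a change affects the testing rate. \citet{fan2025}, henceforth FLLS, combined low rank with sparsity, letting the change involve only $s$ nodes. Their main result, the detection boundary, has two halves. Their Theorem 1 says that no test has nontrivial power below the rate \eqref{eq:oldrate} stated later. Their Theorem 2 says that a screened spectral test, the theoretical MOSAIC test, succeeds at rate $\rho s\log(en)$.

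Both proofs in FLLS are long. The lower bound treats three sparsity regimes with three priors. It uses a random change time, a Rademacher chaos inequality, a hypergeometric comparison and an approximate eigen-decomposition. The upper bound imports eigenvector expansions from \citet{fan2022} and \citet{han2023}. It then splits the statistic into many terms and bounds the covariances between screened edges (Lemmas 4, 5 and 14--17 of FLLS).

We make three contributions. First, we prove the lower bound with a single prior. Its spike is orthogonal to the constant vector, so the eigen-conditions can be read off, and it is built from independent blocks, so the second moment reduces to comparing two power series. Second, we prove the upper bound for the same test as in FLLS, with no expansion and no covariance calculation. The point is that the screening set comes from an independent sample. It is therefore enough to know the Frobenius norm of the noise and the probability that \textit{one} unchanged edge is selected; the dependence between edges never enters. Third, as a complement that these two proofs do not use, we find the exact rate for sparse changes, including the range of $s$ near $\sqrt n$ left open in FLLS.

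The tools have clear precedents. The second moment method for testing is classical \citep{ingster2003}. Sparse priors with random signs, and the resulting rate $s\log(en/s)$, appear for Gaussian spiked models in \citet{cai2015} and \citet{banks2018}. Bounding the second moment through a sub-Gaussian overlap is the method of \citet{perry2016}, and placing one spike in each block is a standard device \citep{johnstone2019}. Our perturbation lemma uses the leave-one-out method as in \citet{abbe2020} and \citet{chen2021}; see \citet{tran2025} for entrywise bounds by contour integration. We need a tail bound for a single entry at levels below $\sqrt{\log n}$ standard deviations, and we prove it directly. Beyond textbook facts, the only outside input to Theorems \ref{thm:lower} and \ref{thm:upper} is a standard bound on the operator norm of a random matrix, stated in \eqref{eq:bvh}.

Section \ref{sec:boundary} formulates the problem and states the two bounds. Section \ref{sec:scan} removes the eigen-structure, and Section \ref{sec:disc} concludes. All proofs are in the Supplementary Material that follows the references.

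\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The standard basis vectors are $e_i$, and $\one$ is the all-ones vector. The restriction of a vector $y$ to an index set $\calS$ is $y_{\calS}$. Both $a\lesssim b$ and $a=O(b)$ mean $a\le Cb$ for a constant $C$ that does not depend on $n,T,\rho,s$. Throughout, $n$ is sufficiently large and
\[
L=\log(en/s).
\]

\section{Minimax rate of detection boundary}\label{sec:boundary}

\subsection{Formulation of the testing problem}

Fix an integer $K^*$ and a number $h\in(0,1/2)$, with $hT$ a positive integer. Let $1\le s\le n$ and $\rho=\rho_n\to0$. Every mean matrix $\Theta$ has entries in $[0,1]$, satisfies $\|\Theta\|_\infty\lesssim\rho$, and has rank between $1$ and $K^*$. Its eigenvalues are ordered as $|d_1|\ge|d_2|\ge\cdots$, and the columns of $V$ are orthonormal eigenvectors for its nonzero eigenvalues.

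The null space $\calN$ consists of constant sequences $\Theta^{(t)}\equiv\Theta$. The alternative space $\calA(s,\epsilon)$ consists of sequences equal to $\Theta_1$ for $t\le\tau^*$ and to $\Theta_2$ for $t>\tau^*$, where $hT\le\tau^*\le(1-h)T$, the matrix $\Delta=(\delta_{ij})=\Theta_1-\Theta_2$ has at most $s$ nonzero rows, and
\begin{equation}\label{eq:signal}
\frac{\tau^*(T-\tau^*)}{T}\sum_{(i,j)\in\Omega}\delta_{ij}^2\ge\epsilon^2 .
\end{equation}
The nonzero rows of $\Delta$ are those of its eigenvector matrix, so $s$ is the change sparsity $s^*$ of FLLS. When a theorem invokes a condition on the mean matrices, both spaces are restricted by that condition.

Fix a level $\alpha$ and a power $\eta$ with $0<\alpha<\eta<1$. For a constant $c_\xi\in(0,1)$, the lower bound rate of FLLS is
\begin{equation}\label{eq:oldrate}
\epsilon_n^2=\begin{cases}\rho s&\text{if }s\ge\sqrt n,\\
\rho\max\{s\log(c_\xi n/s^2),\,1\}&\text{if }s<\sqrt n.\end{cases}
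\end{equation}
The left side of \eqref{eq:signal} is always $O(T\rho^2s^2)$. For the lower bound we therefore keep their standing assumption on the time span,
\begin{equation}\label{eq:span}
\epsilon_n^2\lesssim T\rho^2s^2 ,
\end{equation}
together with their eigen-structure.

\begin{condition}\label{con:lower}
For each mean matrix, $|d_1|\gtrsim\sqrt{n\rho/T}$, and consecutive nonzero values $|d_k|$ are equal or have ratio at least $1+c_0$, for some constant $c_0>0$. Under the null, $\|V\|_\infty\lesssim n^{-1/2}$. Under the alternative, $\|V\|_\infty\lesssim s^{-1/2}$ and every nonzero eigenvalue satisfies $|d_k|\gtrsim\min(\sqrt{\rho s},\epsilon_n)/\sqrt T$.
\end{condition}

As in FLLS, the constants here may depend on $\eta-\alpha$ and on the constant in \eqref{eq:span}.

\begin{remark}\label{rem:conv}
At two points the definitions in FLLS differ from what their lower bound proof uses, and we follow the proof.

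(a) Their definition asks for zero diagonals, but their least favorable matrices, such as $\rho\one\one^\top$, have nonzero diagonals. The diagonal does not affect the data, and we leave it free. Our upper bounds include the zero-diagonal case.

(b) They require $|d_k|\gtrsim\sqrt{\rho/T}$ for $\sqrt{c_\xi n}\le s\le\sqrt n$ and $|d_k|\gtrsim\sqrt{\rho s/T}$ otherwise. Condition \ref{con:lower} implies this unless $s^2/n$ approaches $c_\xi$ from below. In that case the smallest eigenvalue in their own construction is only $O(\epsilon_n/\sqrt T)$. Our construction meets the printed requirement even there, provided that $T\rho s\gtrsim1$.
\end{remark}

\subsection{Lower bound result}

Define
\[
\epsilon_*^2=\min\{\rho s\log(en/s),\ T\rho^2s^2\}.
\]
Like the construction in FLLS, ours takes $K^*\ge2$. We also take $s\ge2$, since no edge can change when $s=1$.

\begin{theorem}[Lower bound]\label{thm:lower}
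Assume \eqref{eq:span} and Condition \ref{con:lower}, and let $\underline c=(\eta-\alpha)/26$. Every test $\psi$ of asymptotic level $\alpha$ on $\calN$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\calA(s,\underline c\epsilon_*)}\Pr\{\psi\text{ rejects}\}\le\frac{\alpha+\eta}{2}<\eta .
\]
\end{theorem}

We have $\epsilon_n^2\le\rho sL$ for all $s$, so \eqref{eq:span} gives $\epsilon_n\lesssim\epsilon_*$. Hence $\calA(s,\underline c\epsilon_*)\subset\calA(s,c\epsilon_n)$ for a constant $c>0$, and Theorem 1 of FLLS follows in all three of its regimes. The value of $c$ is immaterial. The entries are bounded only up to a constant factor, and running the proof with $C\rho$ in place of $\rho$, for $C\ge1$, multiplies $\epsilon_*$ by at least $\sqrt C$.

\subsection{Upper bound result for the theoretical MOSAIC test}

For the upper bound, Condition \ref{con:lower} is replaced by the following one.

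\begin{condition}\label{con:upper}
We have $Tn\rho\gtrsim\log^3n$, and there is a fixed $K\le K^*$ such that each mean matrix satisfies
\[
|d_K|\gtrsim\sqrt{n\rho\log(n)/T},\qquad |d_{K+1}|\lesssim\sqrt{n\rho/T},\qquad \|V\|_\infty\lesssim n^{-1/2}.
\]
\end{condition}

This is implied by Condition 2 of FLLS. That condition asks, among other things, for $Tn\rho\ge\log^8n$, for $|d_K|\gtrsim\sqrt{n\rho/T}\log^3n$, for $|d_{K+1}|=o(\sqrt{n\rho/T})$, and for gaps between the leading eigenvalues.

We recall the test. Let $\ED(\cdot)$ truncate the eigen-decomposition of a symmetric matrix to the $K$ eigenvalues of largest modulus. For $\tau$ in the dyadic grid $\calT=\{2^jhT:j\ge0\}\cap[1,T/2]$, let $\bar X^{(\tau,1)}$ and $\bar X^{(\tau,2)}$ be the averages of the first and the last $\tau$ networks, and put
\[
Z^{(\tau)}=(z^{(\tau)}_{ij})=\sqrt{\frac{\tau}{2\rho}}\left\{\ED(\bar X^{(\tau,1)})-\ED(\bar X^{(\tau,2)})\right\}.
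\]
As in FLLS, sample splitting supplies three independent copies of the sequence, and hence independent copies $Z^{(\tau)},\dot Z^{(\tau)},\ddot Z^{(\tau)}$. Given a threshold $d(s)$, define
\[
\calS=\{(i,j)\in\Omega:|\ddot z^{(\tau)}_{ij}|\ge d(s)\},\qquad
A^{(\tau)}_{\calS}=\sum_{(i,j)\in\calS}z^{(\tau)}_{ij}\dot z^{(\tau)}_{ij},\qquad
A^{(\tau)}_{\Omega}=\sum_{(i,j)\in\Omega}z^{(\tau)}_{ij}\dot z^{(\tau)}_{ij}.
\]
With $r_n=s\log(en)$, the theoretical MOSAIC test $\psi_n$ rejects when
\[
\Big|\max_{\tau\in\calT}A_{\calS}^{(\tau)}\Big|>r_n\qquad\text{or}\qquad\Big|\max_{\tau\in\calT}A_{\Omega}^{(\tau)}\Big|>n\log(en).
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Assume Condition \ref{con:upper}. There is a constant $c_*$, depending only on $K^*$, $h$ and the implicit constants in the assumptions, with the following property. Fix $c_d\ge c_*$ and let
\[
\frac{c_d^2\log(en/s)}{n}\le d^2(s)\le\frac{c_d^2\log(en/s)}{s},\qquad \epsilon^2=128c_d^2\,\rho s\log(en).
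\]
Then $\psi_n$ has size $O(1/\log n)$ uniformly on $\calN$, and power $1-O(1/\log n)$ uniformly on $\calA(s,\epsilon)$.
\end{theorem}

This contains Theorem 2 of FLLS, whose statement also bounds $c_d$ from below by an unspecified constant. The test, the range of thresholds and the rate are the same.

\section{Detection boundary without the eigen-structure}\label{sec:scan}

Theorems \ref{thm:lower} and \ref{thm:upper} concern different parameter spaces, here as in FLLS, and the difference matters. The next observation is a form of the familiar conflict between incoherence and sparsity \citep{chandra2011}.

\begin{proposition}\label{prop:rigid}
Let $\Theta_1\ne\Theta_2$ be symmetric matrices of rank at most $K^*$, both with $\|V\|_\infty\le\mu/\sqrt n$. Then $\Theta_1-\Theta_2$ has at least $n/(K^*\mu^2)$ nonzero rows.
\end{proposition}

Under Condition \ref{con:upper}, and so under the condition of FLLS, the alternative is thus empty when $s\ll n$. In that range only the size statement of Theorem \ref{thm:upper} has content. Our proof of that theorem does not use this fact. To cover sparse changes we use a scan test, in the tradition of \citet{butucea2013}.

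\begin{theorem}[Upper bound]\label{thm:scan}
Without Conditions \ref{con:lower} and \ref{con:upper}, there are a constant $\bar c$ and a test whose size tends to $0$ uniformly on $\calN$ and whose power tends to $1$ uniformly on $\calA(s,\epsilon)$, where $\epsilon^2=\bar c^2\rho s\log(en/s)$.
\end{theorem}

Theorem \ref{thm:scan} applies in particular to the spaces of Theorem \ref{thm:lower}. The minimax detection boundary is therefore $\rho s\log(en/s)$ whenever $T\rho s\gtrsim\log(en/s)$, which is necessary for a signal of that order to exist. There is no phase transition at $s=\sqrt n$.

\section{Discussions}\label{sec:disc}

We have reduced the detection boundary of FLLS to one second moment calculation and one perturbation lemma. We have not treated their residual-based empirical test or their results without low rank. The scan test of Theorem \ref{thm:scan} uses exhaustive search. It would be useful to know what polynomial-time tests can achieve when the change has localized eigenvectors.

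\begin{thebibliography}{99}

\bibitem[Abbe et al.(2020)]{abbe2020}
Abbe, E., J. Fan, K. Wang, and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \textit{Ann. Statist.} 48, 1452--1474.

\bibitem[Bandeira and van Handel(2016)]{bvh2016}
Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \textit{Ann. Probab.} 44, 2479--2506.

\bibitem[Banks et al.(2018)]{banks2018}
Banks, J., C. Moore, R. Vershynin, N. Verzelen, and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \textit{IEEE Trans. Inform. Theory} 64, 4872--4894.

\bibitem[Butucea and Ingster(2013)]{butucea2013}
Butucea, C. and Y. I. Ingster (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \textit{Bernoulli} 19, 2652--2688.

\bibitem[Cai et al.(2015)]{cai2015}
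Cai, T., Z. Ma, and Y. Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \textit{Probab. Theory Related Fields} 161, 781--815.

\bibitem[Cand\`es and Plan(2011)]{candes2011}
Cand\`es, E. J. and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \textit{IEEE Trans. Inform. Theory} 57, 2342--2359.

\bibitem[Chandrasekaran et al.(2011)]{chandra2011}
Chandrasekaran, V., S. Sanghavi, P. A. Parrilo, and A. S. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. \textit{SIAM J. Optim.} 21, 572--596.

\bibitem[Chen et al.(2021)]{chen2021}
Chen, Y., Y. Chi, J. Fan, and C. Ma (2021). Spectral methods for data science: a statistical perspective. \textit{Found. Trends Mach. Learn.} 14, 566--806.

\bibitem[Davis and Kahan(1970)]{davis1970}
Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. \textit{SIAM J. Numer. Anal.} 7, 1--46.

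\bibitem[Enikeeva and Klopp(2021)]{enikeeva2021}
Enikeeva, F. and O. Klopp (2021). Change-point detection in dynamic networks with missing links. arXiv:2106.14470.

\bibitem[Fan et al.(2022)]{fan2022}
Fan, J., Y. Fan, X. Han, and J. Lv (2022). Asymptotic theory of eigenvectors for random matrices with diverging spikes. \textit{J. Amer. Statist. Assoc.} 117, 996--1009.

\bibitem[Fan, Liu, Lv and Sun(2025)]{fan2025}
Fan, Y., J. Liu, J. Lv, and A. Sun (2025). MOSAIC: minimax-optimal sparsity-adaptive inference for change points in dynamic networks. arXiv:2509.06303.

\bibitem[Han et al.(2023)]{han2023}
Han, X., Q. Yang, and Y. Fan (2023). Universal rank inference via residual subsampling with application to large networks. \textit{Ann. Statist.} 51, 1109--1133.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Ingster, Y. I. and I. A. Suslina (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

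\bibitem[Johnstone(2019)]{johnstone2019}
Johnstone, I. M. (2019). \textit{Gaussian Estimation: Sequence and Wavelet Models}. Book draft.

\bibitem[Liu et al.(2021)]{liu2021}
Liu, H., C. Gao, and R. J. Samworth (2021). Minimax rates in sparse, high-dimensional change point detection. \textit{Ann. Statist.} 49, 1081--1112.

\bibitem[Perry et al.(2016)]{perry2016}
Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2016). Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

\bibitem[Tran and Vu(2025)]{tran2025}
Tran, B. and V. Vu (2025). Fast exact recovery of noisy matrix from few entries: the infinity norm approach. arXiv:2501.19224.

\bibitem[Wang et al.(2021)]{wang2021}
Wang, D., Y. Yu, and A. Rinaldo (2021). Optimal change point detection and localization in sparse dynamic networks. \textit{Ann. Statist.} 49, 203--232.

\end{thebibliography}

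\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent Section \ref{app:main} is the complete proof of the two bounds of FLLS. Section \ref{app:scan} proves the complements in Section \ref{sec:scan}.

\section{Proofs of Theorems \ref{thm:lower}--\ref{thm:upper} and a key lemma}\label{app:main}

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{Part I (The prior)}. Put
\[
k=\lfloor s/2\rfloor\ge s/3,\qquad m=\lfloor n/(2k)\rfloor\ge1,\qquad \beta=\frac{\eta-\alpha}2,\qquad a=\frac{\beta\epsilon_*}{\rho s\sqrt T}\le\beta<\frac12 .
\]
Fix $km$ disjoint pairs of nodes and divide them into $k$ blocks of $m$ pairs. Independently in each block, choose one pair uniformly and give its two nodes the values $+1$ and $-1$ in uniformly random order. Give all other nodes the value $0$. The resulting vector $u$ has $2k\le s$ nonzero entries and satisfies $u^\top\one=0$. Set
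\[
\tau^*=\lfloor T/2\rfloor,\qquad \Theta_2=\frac\rho2\one\one^\top,\qquad\Theta_1=\frac\rho2\left(\one\one^\top+a\,uu^\top\right).
\]
Let $\Pr_u$ be the law of the data under this alternative, and let $\Pr_0$ be the law when $\Theta^{(t)}\equiv\Theta_2$.

All entries lie in $[0,\rho]$. The eigenvectors of $\Theta_1$ are exactly $\one/\sqrt n$ and $u/\sqrt{2k}$, with eigenvalues $n\rho/2$ and $k\rho a$, whose ratio is at least $2$. The matrix $\Theta_2$ has only the first of these eigenpairs. Since $\epsilon_n^2\ge\rho s^2/n$, assumption \eqref{eq:span} gives $Tn\rho\gtrsim1$. Thus
\[
\frac{n\rho}2\gtrsim\sqrt{\frac{n\rho}T},\qquad k\rho a\ge\frac{\beta\epsilon_*}{3\sqrt T}\gtrsim\frac{\epsilon_n}{\sqrt T},
\]
and Condition \ref{con:lower} holds. The left side of \eqref{eq:signal} equals
\[
\frac{\tau^*(T-\tau^*)}T\binom{2k}2\frac{\rho^2a^2}4\ge\frac{2T}9\cdot\frac{s^2}9\cdot\frac{\rho^2a^2}4=\frac{\beta^2\epsilon_*^2}{162}\ge\underline c^2\epsilon_*^2 .
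\]
So $\Pr_0$ belongs to $\calN$, and every $\Pr_u$ belongs to $\calA(s,\underline c\epsilon_*)$.

\medskip
\textbf{Part II (The second moment)}. Let $f=\E_u(d\Pr_u/d\Pr_0)$, let $v$ be an independent copy of $u$, and put $R=u^\top v/2$. Under Bernoulli$(p)$, the product of the likelihood ratios of Bernoulli$(p+\delta)$ and Bernoulli$(p+\delta')$ has mean $1+\delta\delta'/\{p(1-p)\}$. Using $1+x\le e^x$ and $\sum_{i<j}u_iu_jv_iv_j\le(u^\top v)^2/2$, we get
\[
\E_0f^2=\E\prod_{i<j}\Big(1+\frac{\rho a^2}{2-\rho}\,u_iu_jv_iv_j\Big)^{\tau^*}\le\E e^{\kappa R^2},\qquad\text{where }\ \kappa=T\rho a^2\le\frac{\beta^2L}s .
\]
The overlap $R$ is a sum of $k$ independent copies of a variable $\zeta$ that takes each of the values $\pm1$ with probability $1/(2m)$ and is $0$ otherwise. Let $\ell=\log(1+m)$. Then $\ell\ge L/3$, because $1+m\ge\max(2,n/s)$. For $j\ge1$ we have $m=e^\ell-1\ge\ell^j/j!$ and $(2j)!\ge2^j(j!)^2$, so
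\[
\E e^{t\zeta}=1+\sum_{j\ge1}\frac{t^{2j}}{m\,(2j)!}\le1+\sum_{j\ge1}\frac{t^{2j}}{(2\ell)^jj!}=e^{t^2/(2\ell)} .
\]
With an independent standard normal variable $g$, it follows that
\[
\E e^{\kappa R^2}=\E e^{\sqrt{2\kappa}\,gR}\le\E e^{k\kappa g^2/\ell}=(1-2k\kappa/\ell)^{-1/2}\le(1-3\beta^2)^{-1/2}\le1+4\beta^2 .
\]
The last step is convexity in $\beta^2\in[0,1/4]$. Hence every test $\psi$ satisfies
\[
\E_u\Pr_u\{\psi\text{ rejects}\}-\Pr_0\{\psi\text{ rejects}\}\le\tfrac12\E_0|f-1|\le\tfrac12(\E_0f^2-1)^{1/2}\le\beta .
\]
Since $\alpha+\beta=(\alpha+\eta)/2$, Theorem \ref{thm:lower} follows. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Take $c_*=2C_1$, where $C_1\ge1$ is the constant of Lemma \ref{lem:key} in Section \ref{app:lemma}. Under the null, fix any $\tau\in\calT$ and put $\Delta=0$. Under the alternative, fix $\tau\in\calT$ with $\tau\le\min(\tau^*,T-\tau^*)\le2\tau$. We drop the superscript $\tau$ and regard matrices as vectors indexed by $\Omega$. Write
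\[
Z=D+N,\qquad\dot Z=D+\dot N,\qquad\ddot Z=D+\ddot N,\qquad\text{where }\ D=\sqrt{\tau/(2\rho)}\,\Delta .
\]
The mean is constant on each of the two averaging windows, so $N$ is the difference of two errors of the kind treated in Lemma \ref{lem:key}. Thus, for $1\le x\le3\log(en)$,
\begin{equation}\label{eq:noise}
\Pr\{\|N\|>c_d\sqrt n\}\le2C_1n^{-3},\qquad\Pr\{|N_{ij}|\ge c_d\sqrt{x/n}\}\le2C_1e^{-x},
\end{equation}
and likewise for $\dot N$ and $\ddot N$. Let $\calG\subset\Omega$ be the support of $D$, so that $|\calG|\le s^2/2$.

By \eqref{eq:noise} with $x=L$, each edge outside $\calG$ falls in $\calS$ with probability at most $C_1s/n$. Since $\calS$ is independent of $(N,\dot N)$, the Cauchy--Schwarz inequality gives
\[
\E\Big(\sum_{\calS\setminus\calG}|z_{ij}\dot z_{ij}|\ \Big|\ N,\dot N\Big)\le\frac{C_1s}n\,\|N\|\,\|\dot N\| .
\]
The right side is at most $C_1c_d^2s$ with probability $1-O(n^{-3})$. By the conditional Markov inequality,
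\begin{equation}\label{eq:off}
\sum_{\calS\setminus\calG}|z_{ij}\dot z_{ij}|\le r_n\quad\text{with probability }1-O(1/\log n).
\end{equation}

\textbf{Part I (Size)}. Under the null $\calG$ is empty, so \eqref{eq:off} gives $|A_{\calS}|\le r_n$. Also $|A_\Omega|\le\|N\|\|\dot N\|\le c_d^2n\le n\log(en)$ with probability $1-O(n^{-3})$. A union bound over $\calT$, whose cardinality depends only on $h$, proves the size claim.

\medskip
\textbf{Part II (Power)}. Put $\nu^2=2c_d^2r_n$. Since $2\tau\ge\tau^*(T-\tau^*)/T$, we have $\|D\|^2\ge\epsilon^2/(4\rho)=16\nu^2$. Apply \eqref{eq:noise} with $x=3\log(en)$ to every edge of $\calG$. With probability $1-O(1/n)$,
\[
\max\left(\|N_{\calG}\|^2,\|\dot N_{\calG}\|^2,\|\ddot N_{\calG}\|^2\right)\le\frac{s^2}2\cdot\frac{3c_d^2\log(en)}n\le\nu^2 .
\]
By the definition of $\calS$, also $\|\ddot Z_{\calG\setminus\calS}\|^2\le s^2d^2(s)\le\nu^2$. The signal lost to screening is therefore $\|D_{\calG\setminus\calS}\|\le2\nu$, and the retained signal is $b:=\|D_{\calG\cap\calS}\|\ge3\nu$. By the Cauchy--Schwarz inequality,
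\[
\sum_{\calG\cap\calS}z_{ij}\dot z_{ij}\ge b^2-2b\nu-\nu^2\ge2\nu^2\ge4r_n .
\]
Together with \eqref{eq:off}, this gives $A_{\calS}\ge3r_n$ with probability $1-O(1/\log n)$, and then $\psi_n$ rejects. Theorem \ref{thm:upper} follows. \qed

\subsection{Lemma \ref{lem:key} and its proof}\label{app:lemma}

We use the following bound of \citet[Corollary 3.12 and Remark 3.13]{bvh2016}. Let $Y$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and at most $b$ in absolute value, and let $\sigma^2=\max_i\sum_j\E Y_{ij}^2$. Then, for a universal constant $C$ and all $t\ge0$,
\begin{equation}\label{eq:bvh}
\Pr\{\|Y\|\ge C\sigma+t\}\le n\exp\{-t^2/(Cb^2)\}.
\end{equation}

\begin{lemma}\label{lem:key}
Assume Condition \ref{con:upper}. Let $\bar X$ be the average of $\tau\in[hT,T]$ independent networks with mean matrix $\Theta$, and let $F=\sqrt{\tau/(2\rho)}\,\{\ED(\bar X)-\Theta\}$. There is a constant $C_1\ge1$ such that, for all $i,j$ and all $1\le x\le3\log(en)$,
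\[
\Pr\{\|F\|_F>C_1\sqrt n\}\le C_1n^{-3},\qquad\Pr\{|F_{ij}|\ge C_1\sqrt{x/n}\}\le C_1e^{-x}.
\]
\end{lemma}

\noindent\textit{Proof}. Put $\lambda=\sqrt{\log n}$ and $q=\sqrt{\tau n\rho}\gtrsim\lambda^3$, and rescale:
\[
H=\frac\tau q\bar X,\qquad M=\frac\tau q\Theta,\qquad W=H-M,\qquad E=\ED(H)-M .
\]
Then $F=\sqrt{n/2}\,E$. The matrix $M$ has $K$ eigenvalues of modulus $\gtrsim\lambda$, and its other eigenvalues are $O(1)$. The orthogonal projection $P=VV^\top$ onto its range satisfies $\max_i\|Pe_i\|\lesssim n^{-1/2}$.

The diagonal of $W$ is deterministic, with $|W_{ii}|\lesssim\sqrt{\tau\rho/n}\le1$. Each off-diagonal entry has variance $O(1/n)$ and is a sum of independent centered terms bounded by $1/q$. Let $w_i=We_i-W_{ii}e_i$. For a unit vector $y$ independent of $w_i$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|y^\top w_i|\lesssim\sqrt{x/n}+x\|y\|_\infty/q\quad\text{with probability at least }1-2e^{-x}.
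\end{equation}

\textbf{Part I (Frobenius norm)}. Take $y=e_j$ and $x=5\log n$ in \eqref{eq:bern}. It shows that, for some $b=O(1/\lambda)$, each off-diagonal entry of $W$ exceeds $b$ in absolute value with probability at most $2n^{-5}$. Replacing such entries by zero changes $W$ with probability at most $n^{-3}$, and by the Cauchy--Schwarz inequality it shifts each mean by $O(n^{-3})$. Apply \eqref{eq:bvh} to the truncated matrix minus its mean, with $t$ a large constant. We obtain an event $\calE$ of probability $1-O(n^{-3})$ on which $\|W\|\lesssim1$. All bounds below are asserted on $\calE$.

Let $H_i=H-w_ie_i^\top-e_iw_i^\top$, which is independent of $w_i$. By Weyl's inequality, each of $H,H_1,\ldots,H_n$ has $K$ eigenvalues of modulus $\gtrsim\lambda$, and the others are $O(1)$. In particular, $\|E\|\le\|\ED(H)-H\|+\|W\|\lesssim1$. Since $E$ has rank at most $2K^*$, we get $\|E\|_F\lesssim1$. This is the first claim.

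\medskip
\textbf{Part II (Leaving out one node)}. Write $\ED(H)=\hat V\hat\Lambda\hat V^\top$ and $\hat P=\hat V\hat V^\top$, and let $\hat P_i$ be the corresponding projection for $H_i$. Put
\[
\gamma_i=\|\hat PWe_i\|,\qquad\Gamma=\max_i\gamma_i,\qquad p=n^{-1/2}+\Gamma/\lambda .
\]
The eigenvalue equation reads $\hat V-W\hat V\hat\Lambda^{-1}=M\hat V\hat\Lambda^{-1}$. The left side has norm $O(1)$ and the right side is fixed by $P$, so the rows of this matrix have norm $O(n^{-1/2})$. The rows of $W\hat V\hat\Lambda^{-1}$ have norm $O(\Gamma/\lambda)$. Therefore
\begin{equation}\label{eq:deloc}
\max_j\|\hat Pe_j\|\lesssim p .
\end{equation}
It follows that $\|\hat Pw_i\|$ differs from $\gamma_i$ by $O(p)$, and that
\[
\|(H-H_i)\hat V\|\le\|w_i\|\,\|\hat Pe_i\|+\|\hat Pw_i\|\lesssim p+\Gamma .
\]
We now use the argument of \citet{davis1970}. The matrix $U=(I-\hat P_i)\hat V$ satisfies
\[
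U\hat\Lambda=(I-\hat P_i)H_iU+(I-\hat P_i)(H-H_i)\hat V ,
\]
and $\|(I-\hat P_i)H_i\|\lesssim1$, so $\lambda\|U\|\lesssim\|U\|+p+\Gamma$. Since $\lambda\to\infty$ and the two projections have equal rank,
\[
\|\hat P-\hat P_i\|=\|U\|\lesssim(p+\Gamma)/\lambda\lesssim p .
\]
Hence $\gamma_i\le\|\hat P_iw_i\|+O(p)$. Moreover, every unit vector $y$ in the range of $\hat P_i$ has $\|y\|_\infty\le\max_j\|\hat P_ie_j\|\lesssim p$.

Apply \eqref{eq:bern} to the $K$ leading eigenvectors of $H_i$, conditionally on $H_i$ alone, and then intersect with $\calE$. For $1\le x\le4\log(en)$ we have $x/q\lesssim1$, so
\begin{equation}\label{eq:boot}
\gamma_i\lesssim\sqrt{x/n}+\Gamma/\lambda\quad\text{outside an event of probability at most }2Ke^{-x}.
\end{equation}
We use \eqref{eq:boot} twice. First take $x=4\log(en)$ and a union bound over $i$. Absorbing $\Gamma/\lambda$ into the left side gives $\Gamma\lesssim\lambda/\sqrt n$ with probability $1-O(n^{-3})$. Then insert this bound into \eqref{eq:deloc} and into \eqref{eq:boot} at the given $x\le3\log(en)$. For the given $i,j$, with probability $1-O(e^{-x})$,
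\begin{equation}\label{eq:rows}
\|\hat Pe_i\|\lesssim n^{-1/2},\qquad\gamma_i+\gamma_j\lesssim\sqrt{x/n}.
\end{equation}

\textbf{Part III (One entry)}. Write $E=\hat PH-M=\hat PW+B$, where $B=(\hat P-I)M$. Then $B=BP$ and $\|B\|\le\|E\|+\|W\|\lesssim1$. Since $E$ is symmetric, $B^\top=\hat PW+BP-W\hat P$. Applying this identity to $e_i$ and using \eqref{eq:rows} gives $\|B^\top e_i\|\lesssim\sqrt{x/n}$. Finally,
\[
|E_{ij}|\le\|\hat Pe_i\|\,\gamma_j+\|B^\top e_i\|\,\|Pe_j\|\lesssim\sqrt x/n .
\]
This is the second claim of Lemma \ref{lem:key}. \qed

\section{Proofs of Proposition \ref{prop:rigid} and Theorem \ref{thm:scan}}\label{app:scan}

\subsection{Proof of Proposition \ref{prop:rigid}}

Let $J$ index the nonzero rows of $\Delta=\Theta_1-\Theta_2$, and suppose that $|J|<n/(K^*\mu^2)$. A unit vector in the range of $\Theta_1$ or $\Theta_2$ has squared coordinates at most $K^*\mu^2/n$. So neither range contains a nonzero vector supported on $J$. If $\Theta_1y=0$, then $\Theta_2y=-\Delta y$ is supported on $J$, and hence vanishes. By symmetry the two matrices have the same kernel, and thus the same range. Each column of $\Delta$ lies in that range and is supported on $J$. Hence $\Delta=0$, a contradiction. \qed

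\subsection{Proof of Theorem \ref{thm:scan}}

Put $r=\epsilon/\sqrt T$, $\tau=hT$ and $Y=\bar X^{(\tau,1)}-\bar X^{(\tau,2)}$, and let $C_0\rho$ bound the entries of the mean matrices. For disjoint node sets $I,J$ of size at most $s$, let $\calB_{I,J}$ be the set of matrices $B$ supported on $I\times J$ with rank at most $2K^*$, $\|B\|_F=r$ and $\|B\|_\infty\le C_0\rho$.

By \citet[Lemma 3.1]{candes2011}, for $0<\delta<1$ the $n_1\times n_2$ matrices of rank at most $k$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(n_1+n_2+1)k}$ in that norm. A maximal subset of $\calB_{I,J}$ with pairwise distances above $r/2$ is therefore an $r/2$-net of $\calB_{I,J}$ with at most $36^{2K^*(2s+1)}$ points. There are at most $(en/s)^{2s}$ pairs $(I,J)$, so the union $\calM$ of these nets has at most $e^{O(sL)}$ points. The test rejects if some $B\in\calM$ has
\[
\langle Y,B\rangle:=\sum_{i,j}Y_{ij}B_{ij}>r^2/4 .
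\]
Because $I$ and $J$ are disjoint, $\langle Y-\Delta,B\rangle$ is a sum of independent centered terms. They are bounded by $C_0\rho/\tau$ and have total variance at most $2C_0\rho r^2/\tau$. Bernstein's inequality gives, with $c>0$ depending only on $C_0$,
\begin{equation}\label{eq:scan}
\Pr\{|\langle Y-\Delta,B\rangle|\ge r^2/4\}\le2e^{-c\tau r^2/\rho}=2e^{-ch\bar c^2sL}.
\end{equation}
Since $sL\ge\log(en)$, a union bound over $\calM$ shows that the size tends to $0$ once $\bar c$ is large enough.

Under the alternative, \eqref{eq:signal} gives $\sum_\Omega\delta_{ij}^2\ge4r^2$. Assign each changed node to $I$ or $J$ by a fair coin. Every changed edge is cut with probability $1/2$, so for some assignment the restriction $\Delta'$ of $\Delta$ to $I\times J$ has $\|\Delta'\|_F\ge r$. Then $r\Delta'/\|\Delta'\|_F$ belongs to $\calB_{I,J}$, and a net point $B\in\calB_{I,J}$ within $r/2$ of it satisfies
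\[
\langle\Delta,B\rangle=\langle\Delta',B\rangle\ge r\|\Delta'\|_F/2\ge r^2/2 .
\]
By \eqref{eq:scan} for this $B$, the power tends to $1$. Theorem \ref{thm:scan} follows. \qed

\end{document}
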